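# Robust Bellman Backups with Known Kernels Take min{S, √N/ε} Quantum Value Queries up to a Subpolynomial, but Not Polylogarithmic, Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum robust inner minimization (QRIM) estimates the worst of $N$ candidate Bellman backups to accuracy $\varepsilon$ with $\tilde O(\sqrt N/\varepsilon)$ queries. Its optimality argument treats the candidates as unrelated, although they all average one value function on $S$ states. We determine how much this sharing can save when the candidate kernels and rewards are known, values lie in $[0,1]$, and only value queries are counted. For every $\varepsilon\le 1/10$, the worst case requires $\min\{S,\sqrt N/\varepsilon\}\cdot 2^{-O(\sqrt{\log S\log\log S})}$ quantum queries. The loss cannot be made polylogarithmic: for fixed $\varepsilon$ and $N=S^2$, a new algorithm uses $S\cdot2^{-\Omega(\sqrt{\log S})}$ queries, beating both QRIM and reading every value. For fixed $\varepsilon$, the complexity is $o(S)$ when $N\le S^{2+o(1)}$ and $\Theta(S)$ when $N\ge S^{2+\Omega(1)}$. The same threshold holds for DNF formulas: for each fixed $\alpha>0$, $n^{2+\alpha}$ terms can force $\Omega(n)$ quantum queries, while $n^{2+o(1)}$ terms cannot. This answers a question of Bun, Kothari and Thaler with the optimal size exponent.

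## 1. Introduction

Robust reinforcement learning (RRL) evaluates an action under the least favorable model in an uncertainty set. With $N$ candidate models, each Bellman backup is a minimum of $N$ expectations. The QRIM routine of Lee, Kim & Yoon (2026) computes this minimum with $\tilde O(\sqrt N/\varepsilon)$ calls to transition, reward and value oracles. They deduce optimality in $N$ from the lower bound for unstructured search.

That deduction needs an independent unknown behind each candidate. In many uses of RRL, however, the designer specifies the candidates. The black box is then the value function, such as a large critic, and all candidates share it. With $S$ states, embedding unstructured search in the value function gives only $\Omega(\sqrt{\min\{N,S\}})$. At the other end, *tabulation* reads all $S$ values and works for any $N$.

A small example shows that sharing can matter. Let each pair of states define a candidate that moves to either state with probability $1/2$ and has zero reward. The worst case is the average of the two smallest values. Finding them takes $O(\sqrt S)=O(N^{1/4})$ queries, far fewer than QRIM uses. This raises our question: *for an arbitrary known uncertainty set, how far can a shared value function take us below QRIM and tabulation?*

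The answer is a factor of $2^{\tilde\Theta(\sqrt{\log S})}$ at the crossover $N=S^2$ with fixed accuracy, and never more. Our contributions, all for $\varepsilon\le1/10$ where accuracy is involved, are as follows:

- We prove that the better of QRIM and tabulation is optimal within a factor $2^{O(\sqrt{\log S\log\log S})}$, for all $S$ and $N$.
- We give an algorithm that saves a factor $2^{\Omega(\sqrt{\log S})}$ at $N=S^2$ for fixed $\varepsilon$.
- For fixed $\varepsilon$ and $N=S^{2+\alpha}$ with $1/\sqrt{\log S}\le\alpha\le1/2$, we show that the best saving over tabulation is $2^{\tilde\Theta(1/\alpha)}$, up to a constant factor.
- We show that DNF formulas reach linear quantum query complexity with $n^{2+\Omega(1)}$ terms, but not with $n^{2+o(1)}$ terms.

## 2. Related Work

### 2.1. Robust and quantum reinforcement learning

The rectangular robust Bellman operator is due to Iyengar (2005) and Nilim & El Ghaoui (2005). Quantum algorithms for planning usually charge for access to an unknown transition kernel (Wang et al., 2021; Doriguello, 2026). Lee, Kim & Yoon (2026) charge for a unitary that combines the kernel, reward and value oracles. With known kernels and rewards, that unitary costs two value queries, so our lower bound also applies to their count. Our algorithm calls the value oracle directly.

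### 2.2. Quantum query complexity with shared inputs

The closest earlier work concerns DNF formulas. Childs, Kimmel & Kothari (2012) evaluate a DNF with $n$ variables and $G$ terms using $O(n^{1/2}G^{1/4})$ queries. Their lower bound at depth two comes from element distinctness and gives $\tilde\Omega(n^{2/3})$ with $\tilde O(n^3)$ terms.

Bun, Kothari & Thaler (2019, Open Problem 1), following T. Lee, ask whether some polynomial-size DNF needs $\tilde\Omega(n)$ queries. They single out quadratic size as the case of most interest. Sherstov (2022) proves $\Omega(n^{1-\delta})$, even for approximate degree, with constant width and $n^{O_\delta(1)}$ terms. This is the strongest published bound for polynomial-size DNFs that we know of.

Our lower bound combines three existing ideas:

- Planting a locally uniform pattern comes from Belovs & Špalek (2013) and Belovs & Rosmanis (2014).
- Reusing variables along an expander is familiar from hardness condensation (Razborov, 2016).
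- The positivity argument is the sum-of-squares construction of Grigoriev (2001) and Schoenebeck (2008), extended to linear codes by Tulsiani (2009).

We apply that construction to all right-hand sides at once, which turns a quantum algorithm into a bounded univariate polynomial. Our algorithm places Grover search inside the walk of Ambainis (2007), as Magniez, Santha & Szegedy (2007) do for triangle finding. It uses the stored values to screen candidates statistically.

## 3. Preliminaries

Logarithms are base two unless written $\ln$. We write $Q(f)$ for bounded-error quantum query complexity.

### 3.1. Robust backups with known kernels

Fix a state–action pair. Candidate $i$ has a next-state distribution $P_i$ and an expected reward $b_i$. We absorb the discount factor into $V$ and rescale so that $V(s)\in[0,1]$. Then
$$g_i=b_i+\sum_sP_i(s)V(s),\qquad Q^{\rm rob}=\min_i g_i .$$

**Definition 3.1** (Value-query complexity). An algorithm knows all $P_i$ and $b_i$, and accesses $V$ through $U_V:|s,z\rangle\mapsto|s,z\oplus V(s)\rangle$. For every $V$, it must estimate $Q^{\rm rob}$ within $\varepsilon$ with probability at least $2/3$. Let $\mathsf T(S,N,\varepsilon)$ be the number of calls to $U_V$ needed for the hardest uncertainty set with at most $S$ states and at most $N$ candidates.

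Tabulation and QRIM give $\mathsf T\le\min\{S,\tilde O(\sqrt N/\varepsilon)\}$.

### 3.2. Basic propositions

**Proposition 3.2** (Polynomial method; Beals et al., 2001). *For a $q$-query algorithm on $x\in\mathbb F_2^n$, the acceptance and rejection probabilities each have the form $\big\|\sum_{|\sigma|\le q}(-1)^{\sigma\cdot x}v_\sigma\big\|^2$. Here $\sigma\in\mathbb F_2^n$, $|\sigma|$ is its Hamming weight, and the vectors $v_\sigma$ do not depend on $x$.*

**Proposition 3.3** (Search, majority and composition).

1. *$Q(\mathrm{OR}_n)=\Theta(\sqrt n)$ (Grover, 1996; Bennett et al., 1997).*
2. *For odd $w$, deciding whether a $w$-bit string has weight $(w-1)/2$ or $(w+1)/2$ takes $\Omega(w)$ queries (Nayak & Wu, 1999).*
3. *For partial Boolean functions composed on disjoint inputs, $Q(f\circ h)=\Omega(Q(f)Q(h))$ (Høyer, Lee & Špalek, 2007; Reichardt, 2011; Kimmel, 2013).*

**Proposition 3.4** (Walk on subsets; Magniez et al., 2011). *Let $1\le r\le n/2$. Suppose that either none or at least a $\mu$ fraction of the $r$-subsets of $n$ input positions are marked. Suppose also that, given the input on a subset, $C$ further queries decide whether it is marked. Then $O\big(r+\mu^{-1/2}(\sqrt r+C)\big)$ queries distinguish the two cases. A bounded-error test for marking can be used at the price of a factor $O(\log(2/\mu))$ on $C$.*

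**Proposition 3.5** (Guessing and DNF evaluation).

1. *Suppose a decision tree of depth at most $n$ guesses each queried bit and makes at most $g$ wrong guesses, where $g\ge1$. Then its leaf can be found with $O(\sqrt{ng})$ quantum queries (Lin & Lin, 2016).*
2. *A DNF with $n$ variables and $G$ terms can be evaluated with $O(n^{1/2}G^{1/4})$ quantum queries (Childs, Kimmel & Kothari, 2012).*

## 4. Methodology

### 4.1. Hard uncertainty sets

We first construct formulas in which almost $n^2$ terms on $n$ variables are nearly as hard to search as independent bits.

**Definition 4.1** (Gap problem). The gap problem of a DNF is to distinguish inputs satisfying some term from inputs on which every term has at least a quarter of its literals false.

**Proposition 4.2** (Hard formulas). *Let $16\le N\le n^3$ and $L=\lceil\log N\rceil$, and let $1\le a\le L$ be an integer. There is a DNF on $n$ variables, with at most $N$ terms of width at most $16L$, whose gap problem requires*
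$$\Omega\Big(\min\Big\{\,nN^{-2/a},\ \sqrt N\,\big(\tfrac{a}{11L}\big)^{2a}\Big\}\Big)$$
*quantum queries. The implied constant is absolute.*

The formula asks whether one of many random tuples of variables spells a word of a small linear code. The proof is in Appendices A.1 and A.2. Turning each term into a transition kernel gives the lower bound.

**Theorem 4.3** (Lower bound). *Let $0<\varepsilon\le1/10$, $16\le N\le(\varepsilon S)^3$ and $L=\lceil\log N\rceil$. For every integer $1\le a\le L$,*
$$\mathsf T(S,N,\varepsilon)=\Omega\Big(\min\Big\{\,SN^{-2/a},\ \frac{\sqrt N}{\varepsilon}\big(\tfrac{a}{11L}\big)^{2a}\Big\}\Big),$$
*with an absolute implied constant. This holds even with zero rewards and Boolean $V$.*

The proof is in Appendix A.3.

### 4.2. Screened inner minimization

The parameter $a$ trades a loss in $S$ against a loss in $\sqrt N$. We now show that an algorithm achieves a trade-off of the same shape.

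A sample of $k$ next states rules out a candidate well above a threshold, except with probability exponentially small in $k$. Querying such a sample for each candidate inside Grover search would save nothing. But if the sample lies in a stored table of values, screening is free. A quantum walk varies the table, and Grover search runs only over the candidates that survive.

---

**Algorithm 1** Screened inner minimization at threshold $\theta$

1. For each $i$, draw from $P_i$ a short sample of $k$ states and a long sample of $O(\varepsilon^{-2}\log(2N))$ states. This uses no queries.
2. Call $i$ *suspect* if its short-sample estimate of $g_i$ is at most $\theta+\varepsilon/4$. Call it *confirmed* if its long-sample estimate is at most $\theta+3\varepsilon/4$.
3. Run a quantum walk over tables of $O(S^{1-1/(2k)})$ stored values.
4. To check a table, list the suspects whose short samples it stores. Search an initial segment of that list for a confirmed candidate.

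---

**Theorem 4.4** (Upper bound). *For $0<\varepsilon\le1$ and every integer $1\le k\le\frac14\log S$,*
$$\mathsf T(S,N,\varepsilon)\le C_\varepsilon\Big(S^{1-1/(2k)}+\sqrt N\,e^{-\varepsilon^2k/16}\log^2S\Big),\qquad C_\varepsilon=O\big(\varepsilon^{-3}\log(2/\varepsilon)\big).$$

The full specification and proof are in Appendix A.4. No assumption is made on the supports of the kernels or on their overlaps.

### 4.3. Query complexity

**Corollary 4.5** (All parameters). *For $S\ge4$, $N\ge1$ and $0<\varepsilon\le1/10$,*
$$\mathsf T(S,N,\varepsilon)\ \ge\ \min\{S,\sqrt N/\varepsilon\}\cdot2^{-O(\sqrt{\log S\log\log S})}.$$
*If $\sqrt N/\varepsilon\le S^{1-\delta}$ for a fixed $\delta>0$, the loss is only polylogarithmic in $N$.*

**Corollary 4.6** (Fixed accuracy). *Fix $0<\varepsilon\le1/10$ and let $S$ be sufficiently large. Implied constants may depend on $\varepsilon$.*

*(i) For $N=S^2$,*
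$$S\cdot2^{-O(\sqrt{\log S\log\log S})}\ \le\ \mathsf T\ \le\ S\cdot2^{-\Omega(\sqrt{\log S})}.$$

*(ii) For $N=\lfloor S^{2+\alpha}\rfloor$ with $1/\sqrt{\log S}\le\alpha\le1/2$,*
$$S\cdot2^{-O(\alpha^{-1}\log\alpha^{-1})}\ \le\ \mathsf T\ \le\ O\big(S\cdot2^{-\varepsilon^2/(64\alpha)}\big).$$

*In particular, $\mathsf T=o(S)$ if $N\le S^{2+o(1)}$, and $\mathsf T=\Theta(S)$ if $N\ge S^{2+\Omega(1)}$.*

Both corollaries are proved in Appendix A.5.

*Remark 4.7.* Classical algorithms need $\Omega(S)$ value queries once $N\ge S$, since deterministic candidates encode OR on $S$ bits. Corollary 4.6 therefore locates the uncertainty-set size at which the worst-case quantum advantage shrinks to a constant.

## 5. Consequence for DNF Formulas

**Theorem 5.1** (Size threshold for linear query complexity).

*(i) For every fixed $\alpha>0$ and all large $n$, some DNF with $n$ variables, at most $n^{2+\alpha}$ terms and width $O(\log n)$ has quantum query complexity $\Omega_\alpha(n)$.*

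*(ii) Every family of DNFs with $n$ variables and at most $n^{2+o(1)}$ terms, of any width, has quantum query complexity $o(n)$.*

Part (i) answers Open Problem 1 of Bun, Kothari & Thaler (2019) without a logarithmic loss. Part (ii) shows that no quadratic-size DNF has strictly linear complexity. The proof is in Appendix A.6.

## 6. Limitation

We count only value queries. Algorithm 1 preprocesses all candidates and keeps a large table in quantum memory, so we claim no saving in running time. The hard instances are obtained by a probabilistic construction.

The size of the saving is determined only for fixed $\varepsilon$. Its exponent remains open within a factor $\sqrt{\log\log S}$ in Corollary 4.6(i), and within a factor $\log(1/\alpha)$ in Corollary 4.6(ii). Theorem 5.1(ii) does not exclude quadratic-size DNFs of complexity $n/\mathrm{polylog}\,n$.

## 7. Conclusion

With known kernels, sharing a value function gives no polynomial worst-case improvement over the better of QRIM and tabulation. It does give an improvement larger than any polylogarithm where these two methods meet, at fixed accuracy. Slightly beyond that point, at $N=S^{2+\Omega(1)}$, a quantum algorithm needs as many queries as tabulation, up to a constant.

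## References

- Ambainis, A. Quantum walk algorithm for element distinctness. *SIAM J. Comput.*, 2007.
- Beals, R., Buhrman, H., Cleve, R., Mosca, M., and de Wolf, R. Quantum lower bounds by polynomials. *J. ACM*, 2001.
- Belovs, A. and Rosmanis, A. On the power of non-adaptive learning graphs. *Comput. Complexity*, 2014.
- Belovs, A. and Špalek, R. Adversary lower bound for the k-sum problem. *ITCS*, 2013.
- Bennett, C., Bernstein, E., Brassard, G., and Vazirani, U. Strengths and weaknesses of quantum computing. *SIAM J. Comput.*, 1997.
- Bun, M., Kothari, R., and Thaler, J. Quantum algorithms and approximating polynomials for composed functions with shared inputs. *SODA*, 2019. arXiv:1809.02254.
- Childs, A., Kimmel, S., and Kothari, R. The quantum query complexity of read-many formulas. *ESA*, 2012. arXiv:1112.0548.
- Doriguello, J. Improved quantum algorithms for reinforcement learning under a generative model. arXiv:2608.02826, 2026.
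- Grigoriev, D. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theor. Comput. Sci.*, 2001.
- Grover, L. A fast quantum mechanical algorithm for database search. *STOC*, 1996.
- Høyer, P., Lee, T., and Špalek, R. Negative weights make adversaries stronger. *STOC*, 2007.
- Iyengar, G. Robust dynamic programming. *Math. Oper. Res.*, 2005.
- Kimmel, S. Quantum adversary (upper) bound. *Chicago J. Theor. Comput. Sci.*, 2013.
- Lee, H. K., Kim, J., and Yoon, S. W. Quantum robust inner minimization for reinforcement learning with quadratic speed-up in query complexity. *ICML*, 2026.
- Lin, C. Y.-Y. and Lin, H.-H. Upper bounds on quantum query complexity inspired by the Elitzur–Vaidman bomb tester. *Theory Comput.*, 2016.
- Magniez, F., Nayak, A., Roland, J., and Santha, M. Search via quantum walk. *SIAM J. Comput.*, 2011.
- Magniez, F., Santha, M., and Szegedy, M. Quantum algorithms for the triangle problem. *SIAM J. Comput.*, 2007.
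- Nayak, A. and Wu, F. The quantum query complexity of approximating the median and related statistics. *STOC*, 1999.
- Nilim, A. and El Ghaoui, L. Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.*, 2005.
- Razborov, A. A new kind of tradeoffs in propositional proof complexity. *J. ACM*, 2016.
- Reichardt, B. Reflections for quantum query algorithms. *SODA*, 2011.
- Schoenebeck, G. Linear level Lasserre lower bounds for certain k-CSPs. *FOCS*, 2008.
- Sherstov, A. The approximate degree of DNF and CNF formulas. *STOC*, 2022. arXiv:2209.01584.
- Tulsiani, M. CSP gaps and reductions in the Lasserre hierarchy. *STOC*, 2009.
- Wang, D., Sundaram, A., Kothari, R., Kapoor, A., and Roetteler, M. Quantum algorithms for reinforcement learning with a generative model. *ICML*, 2021.

## A. Proofs

### A.1. Searching overlapping checks

Let $\Gamma_1,\dots,\Gamma_M$ be tuples, each of $\kappa$ distinct coordinates in $[n]$. For $F\subseteq[M]$, let $\Gamma(F)$ be the set of coordinates used by the tuples in $F$. Let $\mathcal C\subseteq\mathbb F_2^\kappa$ be a linear code. Write $\mathbb E_0$ for expectation over uniform $x\in\mathbb F_2^n$. Write $\mathbb E_t$ for the same expectation conditioned on $x_{\Gamma_t}\in\mathcal C$.

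**Lemma A.1.** *Suppose that every nonzero word of $\mathcal C^\perp$ has weight at least $4a$, and that*
$$\kappa|F|-|\Gamma(F)|\le a|F|\qquad\text{whenever }|F|\le K.\tag{1}$$
*If an algorithm makes $q\le aK/2$ queries and accepts with probability $p(x)$, then*
$$\Big|\sum_{t=1}^M(\mathbb E_tp-\mathbb E_0p)\Big|\le (q/a)^2 .$$

*Proof.* For $\tau=(\tau_1,\dots,\tau_M)\in(\mathcal C^\perp)^M$, let $\|\tau\|$ count its nonzero blocks. Let $A\tau\in\mathbb F_2^n$ be the sum of the blocks, with $\tau_t$ placed on the coordinates $\Gamma_t$. The map $A$ is linear.

**Step 1: a few blocks cannot cancel.** We claim that
$$|A\tau|\ge2a\|\tau\|\qquad\text{whenever }\|\tau\|\le K.\tag{2}$$
Let $m_j$ count the blocks that have a one at coordinate $j$. The assumption on $\mathcal C^\perp$ gives $\sum_jm_j\ge4a\|\tau\|$. Applying (1) to the nonzero blocks gives $\sum_j(m_j-1)_+\le a\|\tau\|$. Hence
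$$|A\tau|\ge\#\{j:m_j=1\}\ge\sum_j\big(m_j-2(m_j-1)_+\big)\ge2a\|\tau\|.$$

Call $\tau$ *short* if $\|\tau\|\le q/a$. A sum of two short words has at most $K$ nonzero blocks, so (2) has two consequences:

- (a) $A$ is injective on short words.
- (b) If $\tau,\tau'$ are short and $|A(\tau+\tau')|\le2q$, then $\tau+\tau'$ is short.

**Step 2: positive functionals.** Write $f(x)=\sum_\omega\hat f(\omega)(-1)^{\omega\cdot x}$. For any $y\in(\mathbb F_2^\kappa)^M$, define
$$\Lambda_y(f)=\sum_{\tau\text{ short}}\hat f(A\tau)(-1)^{\tau\cdot y}.$$
By (a), $\Lambda_y(1)=1$.

For $\sigma,\sigma'$ of weight at most $q$, write $\sigma\sim\sigma'$ if $\sigma+\sigma'=A\tau$ for a short $\tau$. This word is unique by (a), and we denote it by $\tau(\sigma,\sigma')$. The relation is reflexive and symmetric. By (b) it is also transitive, with
$$\tau(\sigma,\sigma'')=\tau(\sigma,\sigma')+\tau(\sigma',\sigma'').$$
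Choose a representative $\sigma_{\mathcal E}$ in each equivalence class $\mathcal E$. Using the form of $p$ in Proposition 3.2,
$$\Lambda_y(p)=\sum_{\sigma\sim\sigma'}\langle v_\sigma,v_{\sigma'}\rangle(-1)^{\tau(\sigma,\sigma')\cdot y}
=\sum_{\mathcal E}\Big\|\sum_{\sigma\in\mathcal E}(-1)^{\tau(\sigma,\sigma_{\mathcal E})\cdot y}v_\sigma\Big\|^2\ge0 .$$
The same argument applies to the rejection probability $1-p$. Thus $0\le\Lambda_y(p)\le1$ for every $y$.

**Step 3: a bounded polynomial.** For $\lambda\in[0,1]$, choose the blocks $y_t$ independently. Each is set to zero with probability $\lambda$ and is otherwise drawn uniformly. Then $\mathbb E(-1)^{\tau\cdot y}=\lambda^{\|\tau\|}$. Therefore
$$u(\lambda):=\mathbb E_y\Lambda_y(p)=\sum_{\tau\text{ short}}\hat p(A\tau)\lambda^{\|\tau\|}$$
is a polynomial of degree at most $q/a$ that maps $[0,1]$ into $[0,1]$. Markov's inequality for polynomials gives $|u'(0)|\le(q/a)^2$.

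We have $u'(0)=\sum_{\|\tau\|=1}\hat p(A\tau)$. If $q<a$, both sides are zero, because $p$ has degree at most $2q<4a$. Finally, $\mathbb E_t(-1)^{\omega\cdot x}$ is one if $\omega$ is a word of $\mathcal C^\perp$ placed on $\Gamma_t$, and is zero otherwise. So $u'(0)=\sum_t(\mathbb E_tp-\mathbb E_0p)$. $\square$

### A.2. Hard formulas (Proposition 4.2)

*Proof.* Put $\kappa=16L$ and $B=(11L/a)^{4a}$. Let $X=\min\{nN^{-2/a},\sqrt{N/B}\}$ be the target bound.

If $X\le2^{15}L$, use the OR of $\min\{n,N\}\ge N^{1/3}$ variables. It needs $\Omega(N^{1/6})=\Omega(L)=\Omega(X)$ queries. From now on assume $X>2^{15}L$.

**The code.** Let $\mathcal D$ be a maximal subspace of $\mathbb F_2^\kappa$ whose nonzero words have weight at least $4a$. By maximality, every coset of $\mathcal D$ contains a word of weight less than $4a$. Hence $\mathcal C=\mathcal D^\perp$ satisfies
$$|\mathcal C|=2^\kappa/|\mathcal D|\le\sum_{j<4a}\binom\kappa j\le\Big(\frac{e\kappa}{4a}\Big)^{4a}\le B .$$

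**The parameters.** Set
$$M=\lfloor N/B\rfloor,\qquad h=\lfloor n/\kappa\rfloor,\qquad K_0=\frac{ah}{4e\kappa}N^{-1/a},\qquad K=\lfloor K_0\rfloor .$$
Since $N/B\ge X^2\ge1$, we have $M\ge X^2/2$. Since $n\ge X>\kappa$, we have $h\ge n/(2\kappa)$. Also $(L/a)^2\le2\cdot2^{L/a}\le4N^{1/a}$. Therefore
$$aK_0\ge\frac{n}{2048e}\Big(\frac aL\Big)^2N^{-1/a}\ge2^{-15}nN^{-2/a}\ge2^{-15}X>L .$$
Thus $K_0>1$ and $aK\ge2^{-16}X$.

**The tuples.** Take $\kappa$ disjoint groups of $h$ coordinates. Each $\Gamma_t$ independently picks one uniform coordinate from each group.

Fix $F$ of size $f\le K$ and reveal its $\kappa f$ choices in order. Each choice repeats an earlier coordinate with conditional probability at most $f/h$. The number of repeats is $\kappa f-|\Gamma(F)|$. It reaches $af$ with probability at most
$$\binom{\kappa f}{af}\Big(\frac fh\Big)^{af}\le\Big(\frac{e\kappa f}{ah}\Big)^{af}\le(4N)^{-f}.$$
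There are at most $N^f$ such sets, and $\sum_{f\ge1}4^{-f}<1$. So some choice of tuples satisfies (1). Fix one.

**The formula.** Take
$$\bigvee_{t\in[M]}\ \bigvee_{c\in\mathcal C}\ [x_{\Gamma_t}=c].$$
It has at most $N$ terms, each of width $\kappa$. It is true whenever $x_{\Gamma_t}\in\mathcal C$ for some $t$.

For uniform $x$, Hoeffding's inequality bounds the probability that some term has fewer than a quarter of its literals false by $Ne^{-\kappa/8}=Ne^{-2L}<0.01$. An algorithm for the gap problem therefore has $\mathbb E_tp-\mathbb E_0p\ge2/3-1/3-0.01>1/4$ for every $t$.

By Lemma A.1, either $q>aK/2$ or $q\ge a\sqrt M/2$. In both cases $q=\Omega(X)$. $\square$

### A.3. Lower bound (Theorem 4.3)

*Proof.* Let $w$ be the largest odd integer at most $1/(9\varepsilon)$, and let $n=\lfloor S/(2w)\rfloor$. Then $w\ge1/(27\varepsilon)$. Since $\varepsilon S>1$, we also have $n\ge\varepsilon S$, and so $N\le n^3$. Take the formula from Proposition 4.2.

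Encode each variable $x_j$ by bits $z_{j,1},\dots,z_{j,w}$ of total weight $(w-1)/2+x_j$. Use the $2nw\le S$ states $(j,l,b)\in[n]\times[w]\times\{0,1\}$, with
$$V(j,l,b)=z_{j,l}\oplus b .$$
A value query costs one query to $z$. The average of $V(j,l,b)$ over $l$ is
$$\frac{w-1}{2w}+\frac{[x_j\ne b]}{w}.$$

Each term defines a candidate with zero reward. Its kernel picks a uniform literal "$x_j=b$" of the term and a uniform $l\in[w]$, and moves to $(j,l,b)$. This kernel does not depend on $z$. If a fraction $\phi$ of the term's literals are false, the candidate's backup is $(w-1)/(2w)+\phi/w$.

The two cases of the gap problem thus give values of $Q^{\rm rob}$ separated by at least $1/(4w)>2\varepsilon$. An $\varepsilon$-estimate solves the gap problem composed with the majority problem on $w$ bits. By Proposition 3.3, this costs $\Omega(w)$ times the bound of Proposition 4.2. Substituting $w\ge1/(27\varepsilon)$ and $wn\ge S/27$ finishes the proof. $\square$

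### A.4. Upper bound (Theorem 4.4)

*Proof.* If $N>S^3$, the claimed bound exceeds $S$, so assume $N\le S^3$.

We construct a test that accepts if $Q^{\rm rob}\le\theta$ and rejects if $Q^{\rm rob}\ge\theta+\varepsilon$. This suffices, because $Q^{\rm rob}\in[b_{\min},b_{\min}+1]$, where $b_{\min}=\min_i b_i$. Run an amplified test at each $\theta=b_{\min}+j\varepsilon$ for $0\le j\le\lceil1/\varepsilon\rceil$. The smallest accepted threshold is within $\varepsilon$ of $Q^{\rm rob}$, and the overhead is $O(\varepsilon^{-1}\log(2/\varepsilon))$.

**Confirmation.** Give each long sample $J=\lceil8\varepsilon^{-2}\ln(200N)\rceil$ independent states. By Hoeffding's inequality, all long estimates have error less than $\varepsilon/4$ with probability at least $0.99$. On this event:

- every candidate with $g_i\le\theta+\varepsilon/2$ is confirmed;
- no candidate with $g_i\ge\theta+\varepsilon$ is confirmed.

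Once the samples are fixed, confirmation is a deterministic predicate costing $O(J)$ queries.

Put $\eta=e^{-\varepsilon^2k/8}$. If $\eta>0.01$, Grover search for a confirmed candidate already meets the bound. So assume $\eta\le0.01$.

**Slots.** Some states may be used by many candidates, so we split states into copies. Let $\bar P=\frac1N\sum_iP_i$. Give state $s$ exactly $\lceil S\bar P(s)\rceil$ slots, each holding $V(s)$. This creates at most $2S$ slots. Add dummy slots holding zero until there are $3S$.

For each of the $k$ independent states in the short sample of $i$, pick one of its slots uniformly. Pad the resulting set with uniformly chosen distinct dummy slots to get a set $T_i$ of size exactly $k$. These choices are independent across candidates. Every slot $v$, real or dummy, satisfies
$$\sum_i\Pr[v\in T_i]\le kN/S.\tag{3}$$

**The walk.** We walk on subsets $R$ of slots of size $r=\lceil3S^{1-1/(2k)}\rceil+k$. The range of $k$ gives $\sqrt S\le r\le3S/2$. A uniform $R$ contains a given $k$-set with probability
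$$\mu=\prod_{j=0}^{k-1}\frac{r-j}{3S-j}\ge\Big(\frac{r-k}{3S}\Big)^k\ge S^{-1/2}.$$
Define
$$\zeta=N\eta\mu+k^2N/S,\qquad H=\lfloor200\zeta\rfloor+1 .$$
List, in index order, the suspects with $T_i\subseteq R$. The stored values determine this list without further queries. Mark $R$ if one of the first $H$ entries is confirmed. Grover search decides this with bounded error using $O(J\sqrt H)$ queries.

**Correctness.** If $Q^{\rm rob}\ge\theta+\varepsilon$, then with probability at least $0.99$ nothing is confirmed and no set is marked.

Now suppose $g_{i^*}\le\theta$. Call $i$ *high* if $g_i>\theta+\varepsilon/2$. By Hoeffding's inequality, $i^*$ fails to be suspect with probability at most $\eta$. Each high candidate is suspect with probability at most $\eta$.

Draw $R$ uniformly among the sets containing $T_{i^*}$, and let $Z$ count the high candidates on its list. We bound $\mathbb EZ$ over the short samples and $R$ in two parts:

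- If $T_i$ is disjoint from $T_{i^*}$, then it lies in $R$ with probability at most $\mu$. Such candidates contribute at most $N\eta\mu$.
- By (3) and independence, the expected number of other sets $T_i$ that meet $T_{i^*}$ is at most $k^2N/S$.

Thus $\mathbb EZ\le\zeta$. By Markov's inequality, $\mathbb E_RZ\le100\zeta$ with probability at least $0.99$ over the samples.

With probability at least $0.97$, this bound holds, $i^*$ is suspect, and all long estimates are accurate. Then at least half of the sets containing $T_{i^*}$ have $Z\le H-1$. The list of such a set contains the confirmed candidate $i^*$ and at most $H-1$ unconfirmed candidates, so the set is marked. The marked fraction is therefore at least $\mu/2$.

**Cost.** Proposition 3.4 gives
$$O\big(r+\sqrt{r/\mu}+J\sqrt{H/\mu}\,\log S\big)$$
queries. We have $\sqrt{r/\mu}\le r=O(S^{1-1/(2k)})$. Since $k^2S^{-1/2}\le k^24^{-k}\le e^{-k/8}\le\eta$,
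$$H/\mu\le200\big(N\eta+k^2NS^{-1/2}\big)+\sqrt S\le400N\eta+\sqrt S .$$
Finally, $J=O(\varepsilon^{-2}\log S)$ and $S^{1/4}\log^2S=O(r)$. The test therefore costs
$$O\big(\varepsilon^{-2}(S^{1-1/(2k)}+\sqrt{N\eta}\,\log^2S)\big),$$
which gives the theorem. $\square$

### A.5. Choice of parameters (Corollaries 4.5 and 4.6)

*Proof of Corollary 4.5.* Consider one candidate that is uniform on $w$ states, where $w$ is the largest odd integer at most $\min\{S,1/(9\varepsilon)\}$. Proposition 3.3 gives
$$\mathsf T=\Omega(\min\{S,1/\varepsilon\}).\tag{4}$$
Put $m=\min\{\varepsilon S,\sqrt N\}$. If $m<4$, then (4) suffices. Otherwise apply Theorem 4.3 with $\lfloor m^2\rfloor$ candidates and $a=\lceil\sqrt{L/\log L}\rceil$. Both terms of the minimum are at least $(m/\varepsilon)2^{-O(\sqrt{L\log L})}$, and $L=O(\log S)$.

Next suppose $\sqrt N/\varepsilon\le S^{1-\delta}$, and take $a=\lceil4/\delta\rceil$. If $N<16$ or $\lceil\log N\rceil<a$, then $N=O_\delta(1)$ and (4) suffices. Otherwise Theorem 4.3 applies, because $N\le(\varepsilon S)^2$. Its first term is at least $S^{1-4/a}\ge\sqrt N/\varepsilon$. Its second term loses at most a factor $(11L)^{2a}$. $\square$

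*Proof of Corollary 4.6.* For (i), use Corollary 4.5 and Theorem 4.4 with $k=\lceil\sqrt{\log S}\rceil$.

For the upper bound in (ii), tabulation suffices if $\alpha>\varepsilon^2/128$. Otherwise take
$$k=\lceil16\varepsilon^{-2}\alpha\log S\rceil\le32\varepsilon^{-2}\alpha\log S\le\tfrac14\log S .$$
The first term in Theorem 4.4 is at most $S\,2^{-\varepsilon^2/(64\alpha)}$. The second is at most $S\,2^{-0.9\alpha\log S}\log^2S$. This is $O(S\,2^{-1/(2\alpha)})$, because $\alpha\log S\ge\sqrt{\log S}\ge1/\alpha$.

For the lower bound in (ii), put $\beta=c\alpha/\log(1/\alpha)$. Choose the absolute constant $c>0$ small enough that $\beta\le1/2$ and $12\beta\log(11/\beta)\le\alpha/2$ for all $\alpha\le1/2$. For large $S$, we have $N\le(\varepsilon S)^3$, $L\le3\log S$ and $\beta L\ge1$. Taking $a=\lceil\beta L\rceil\le2\beta L$ gives
$$(11L/a)^{2a}\le(11/\beta)^{12\beta\log S}\le S^{\alpha/2},\qquad N^{-2/a}\ge2^{-2/\beta}.\tag{5}$$
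Theorem 4.3 now yields $\mathsf T=\Omega(S\,2^{-2/\beta})$.

The last sentence of the corollary follows from (ii) and monotonicity in $N$. $\square$

### A.6. DNF size threshold (Theorem 5.1)

*Proof.* **Part (i).** We may assume $\alpha\le1/2$. Apply Proposition 4.2 with $N=\lfloor n^{2+\alpha}\rfloor$, choosing $a$ as in (5) with $n$ in place of $S$. The gap problem needs $\Omega(n\,2^{-2/\beta})$ queries, and evaluating the formula solves it.

**Part (ii).** Let the formula have at most $n^2D$ terms, where $D=n^{o(1)}$. We may assume $D\to\infty$. Put $w=\lceil\sqrt{\ln D\ln n}\rceil$, so that $\ln D=o(w)$ and $w=o(\log n)$.

We first prune the formula, in the spirit of Childs, Kimmel & Kothari (2012). Consider a decision tree that simplifies the formula after every query. Call a remaining term *wide* if it has more than $w$ literals, and let $W$ count the wide terms.

While $W>n^2/D$, choose a literal occurring in at least $wW/(2n)$ wide terms. One exists by averaging. Query its variable, guessing that the literal is true.

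The count $W$ never increases, and each wrong guess multiplies it by at most $1-w/(2n)$. The tree therefore has depth at most $n$ and makes at most $1+(4n/w)\ln D=o(n)$ wrong guesses. By Proposition 3.5, its final partial assignment can be found with $o(n)$ quantum queries.

At most $n^2/D$ wide terms remain. Proposition 3.5 evaluates their OR with $O(nD^{-1/4})=o(n)$ queries.

For the other terms, apply Proposition 3.4 with $r=\lceil n^{w/(w+1)}\rceil+w$. Mark a subset if it contains all the variables of a satisfied term. Checking needs no queries. If a satisfied term exists, the marked fraction is at least
$$\big((r-w)/n\big)^w\ge n^{-w/(w+1)}\ge1/r .$$
The cost is $O(r)$, which is $o(n)$ because $w=o(\log n)$.

Amplifying each of the three stages to error at most $1/10$ completes the proof. $\square$
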